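# Controlling the zero-temperature Ising model with little or no feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Ising model on the $N\times N$ torus in a small positive field, evolving under the zero-temperature Metropolis dynamics from a rectangular droplet of fixed size. Once every $\kappa$ steps, a decision maker sets one spin to plus, aiming to reach the all-plus configuration. With full observation and complete relaxation between actions, this is known to take order $N$ actions. We ask how many are needed if the decision maker receives only $B=o(N)$ bits of information in total.

Let $\kappa/N^2\to\infty$ and $\Lambda=\log(N/(B+1))$. We show that the answer is asymptotically $N\Lambda/\log(27/5)$ if $\kappa/N^2-\log\Lambda\to+\infty$, and $N\Lambda/\log 16$ if $\kappa/N^2-\log\Lambda\to-\infty$. In particular, blind control undergoes a transition at $\kappa=N^2\log\log N$. We prove a corresponding result for the discounted value of blind policies. If the action flips a spin instead of setting it to plus, the lower bounds still hold. So do the upper bounds, provided that relaxation is complete and the initial droplet has sides at least 4.

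## 1 Introduction

At low temperature and in a small positive field, the two-dimensional Ising model is slow to leave the minus phase [1]. At zero temperature, a rectangular droplet of plus spins does not grow at all. De Jongh, Boucherie and van Lieshout [2] studied how an external decision maker should make it grow by flipping one spin every $\kappa$ steps. They formulated this as a *spatiotemporal Markov decision process* (STMDP), and found the exact optimal policy in an auxiliary MDP in which the system relaxes completely between actions. For most rectangles, this policy flips a spin diagonally adjacent to a corner. It reaches the all-plus configuration after order $N$ actions. The approach has since been applied to two initial droplets [3] and to Kawasaki dynamics [4].

In all of this work, the decision maker sees the configuration before every action. Each action fails with positive probability, and observation tells the decision maker when to try again. Partial observability is mentioned as a direction for future work in [3], but we know of no results on it for this model. In this article, we ask a quantitative question: *how much time does a given amount of feedback save?*

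We allow the decision maker a total of $B=o(N)$ yes/no questions, and let an action set a spin to plus. For $\kappa/N^2\to\infty$, we show that the optimal number of actions is of order $N\log(N/(B+1))$. Thus a linear number of actions requires a linear number of bits. We also find the exact leading constant, except when $\kappa$ is within $O(N^2)$ of a critical value, which for $B=0$ is $N^2\log\log N$. Above this value, the constant is $1/\log(27/5)\approx0.593$, as in the auxiliary MDP. Below it, new droplets can be created densely enough to be useful, and the constant drops to $1/\log16\approx0.361$. The policies that attain these constants rely on actions at the sides of a droplet, where the policy of [2] acts at the corner.

Section 2 defines the model and relates it to earlier work. Section 3 states the main results, which are proved in Section 4. Section 5 lists the questions that remain open.

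## 2 The Ising STMDP with limited feedback

### 2.1 Definition of the process

Let $V=(\mathbb Z/N\mathbb Z)^2$. We identify a configuration with its set of plus sites, so that $V$ is the all-plus configuration. For a field $h\in(0,1)$, a step of the zero-temperature Metropolis dynamics has the following form [2, Section 5.1]. A site is selected uniformly at random. It becomes plus if at least two of its four neighbors are plus, and minus otherwise.

An *epoch* consists of an action followed by $\kappa$ steps, where $\kappa$ is the *adjustment time*. We allow $\kappa=\infty$, meaning that the dynamics runs until no further change is possible. This happens almost surely, since every change lowers the energy. We write
$$\theta=\kappa/N^2 .$$
The sites selected in epoch $t$ define a random map $\Phi_t$ on configurations. The maps $\Phi_1,\Phi_2,\dots$ are independent copies of a map $\Phi$, which is monotone with respect to inclusion.

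In epoch $t$, the decision maker either does nothing or applies a *pulse* to a site $a_t$, which sets its spin to plus. The configuration evolves as
$$X_t=\Phi_t(X_{t-1}\cup\{a_t\}),$$
with $\{a_t\}$ omitted if there is no pulse. Throughout, $X_0$ is a rectangle whose side lengths are at least 2 and do not depend on $N$. The hitting time of the target is $\tau=\min\{t:X_t=V\}$.

In [2], an action flips a spin. Under full observation, a pulse amounts to flipping a minus spin or doing nothing. Without observation the two kinds of action differ, and we compare them in Corollary 3.3.

Let $\Pi_B$ be the set of policies that ask at most $B$ yes/no questions in total and receive no other information. A question may be asked before any action and may concern any property of the current configuration. The actions, the questions and their timing may depend on earlier answers and on independent randomization. Policies in $\Pi_0$ are called *blind*. A *schedule* is a deterministic sequence of actions.

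### 2.2 Related frameworks

Blind policies are the policies of an unobserved MDP, whose optimization is computationally hard in general [5]. Measuring feedback in bits is customary in control under communication constraints [6].

The growth of the plus set is closely related to two-neighbor bootstrap percolation [7, 8]; see [9] for a variant in which sites can recover. From this literature we take the merging of nearby rectangles, and the role of two adjacent empty columns as an obstacle. The single-action probabilities in Lemmas 4.2 and 4.3 are essentially those of [2, Lemma 5.6], and we rederive them in the form needed for finite $\kappa$. Lemma 4.4 uses two classical devices: the extraction of monotone subsequences in the spirit of Erdős and Szekeres [10], and the height function of increasing subsequences [11].

## 3 Main results

All limits are taken as $N\to\infty$, and $\kappa$ may depend on $N$. Given a sequence $\Lambda\to\infty$, we distinguish two regimes and attach a constant $\gamma$ to each:
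$$
\begin{aligned}
&\text{slow regime:} && e^{\theta}/\Lambda\to\infty, && \gamma=\log(27/5);\\
&\text{fast regime:} && e^{\theta}/\Lambda\to0, && \gamma=\log 16 .
\end{aligned}
$$
The slow regime includes $\kappa=\infty$.

**Theorem 3.1.** *Let $\theta\to\infty$, $B=o(N)$ and $\Lambda=\log(N/(B+1))$. In the slow regime and in the fast regime, for every $\varepsilon\in(0,1/2)$,*
$$\sup_{\pi\in\Pi_B}\mathbb P^\pi\big(\tau\le(1-\varepsilon)N\Lambda/\gamma\big)\to0,\tag{1}$$
$$\sup_{\pi\in\Pi_B}\mathbb P^\pi\big(\tau\le(1+\varepsilon)N\Lambda/\gamma\big)\to1.\tag{2}$$
*Without any condition on $e^\theta/\Lambda$, statement (1) holds with $\gamma=\log16$ and statement (2) holds with $\gamma=\log(27/5)$.*

The optimality criterion in [2] is the expected total discounted reward. With a discount factor $\lambda$ per epoch and reward 1 in the all-plus configuration, the value of a policy is $\mathbb E^\pi[\lambda^\tau]/(1-\lambda)$.

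**Theorem 3.2.** *Let $\theta\to\infty$, let $\lambda\to1$ with $1-\lambda\ge1/N$, and put $\Lambda=\log(1/(1-\lambda))$. In the slow regime and in the fast regime,*
$$\sup_{\pi\in\Pi_0}\mathbb E^\pi[\lambda^\tau]=\exp\Big(-(1+o(1))\,N(1-\lambda)\Lambda/\gamma\Big).$$

**Corollary 3.3.** *Suppose that an action flips the chosen spin instead of setting it to plus. Then (1) and the upper bound on the value in Theorem 3.2 remain valid. If moreover $\kappa=\infty$ and both sides of $X_0$ are at least 4, then both theorems hold in full.*

The second case is the setting of the auxiliary MDP of [2], with actions specified as lattice sites.

*Remark 1.* The constants have the following interpretation. Suppose that each column receives $m$ pulses. A pulse at distance 1 from a side of a droplet fails with probability $1/3$, and a pulse at distance 2 fails with probability $5/9$. A side therefore stalls at a given column with probability about $(5/27)^m$. A gap of two columns between two droplets resists a pulse with probability $1/4$, and survives with probability about $16^{-m}$. Although rows must be crossed as well as columns, no factor 2 appears. The reason is that a pulse near the diagonal can serve either direction, depending on which one lags behind.

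*Remark 2.* An isolated plus spin survives an epoch with probability about $e^{-\theta}$, and a second pulse can then turn it into a droplet. Hence $\Lambda e^{-\theta}$ is the order of the number of droplets that can be created per column. The slow regime includes cases in which a blind decision maker can create $N^{1-o(1)}$ droplets. Theorem 3.1 shows that they are of no help to leading order. Roughly speaking, a sequence of pulses cannot carry one front far to the right and also carry another far to the left.

## 4 Analysis of the Ising STMDP with limited feedback

Section 4.1 collects the basic estimates. Section 4.2 shows that short schedules fail, and Section 4.3 constructs schedules that succeed. Section 4.4 deduces the main results. Throughout, $\theta\to\infty$, $\Lambda\to\infty$ and $\Lambda\le\log N$.

### 4.1 Additional notation and terminology

We write sites as points of $\mathbb Z^2$, read modulo $N$. Intervals consist of integers, and distances are $\ell^1$-distances. A set is *plus* if all its sites are plus. It is *self-supporting* if each of its sites has at least two neighbors in the set. Any union of rectangles with sides at least 2 is self-supporting. A self-supporting set that is plus remains plus forever.

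Let $G(A)$ be the union of $A$ and the set of sites with at least two neighbors in $A$. We use two elementary facts from bootstrap percolation [7].

- **(G1)** If $A$ contains $(z,z)$ for all $0\le z\le L$, then $G^L(A)\supseteq[0,L]^2$.
- **(G2)** If $A$ contains two rectangles at distance at most 2, and $R$ is the smallest rectangle containing both, then $G^{|R|}(A)\supseteq R$.

These hold in $\mathbb Z^2$, and therefore also after projection to the torus.

**Lemma 4.1.** *Suppose that a self-supporting set $A$ is plus, and let $z\in G^k(A)$. Whatever pulses are applied, the probability that $z$ is minus after $n$ further steps is at most $\exp(2k-n/(2N^2))$.*

*Proof.* For each site of $G^j(A)\setminus G^{j-1}(A)$, fix two neighbors in $G^{j-1}(A)$ as its parents. The sites of $A$ are *secured* from the start. Any other site becomes secured when it is first selected after both its parents are secured. The secured sites always form a self-supporting plus set.

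Starting from $z$, pass repeatedly to the parent that was secured last, until $A$ is reached. This gives one of at most $2^k$ possible chains, each with at most $k$ sites outside $A$. The site $z$ is secured as soon as these sites have been selected in the reverse order. For a fixed chain, the probability that this takes more than $n$ steps is at most
$$\mathbb P\big(\mathrm{Bin}(n,N^{-2})<k\big)\le e^k\big(1-(1-e^{-1})N^{-2}\big)^n\le e^{k-n/(2N^2)}.$$
A union bound over the chains completes the proof. ∎

**Lemma 4.2.** *Let $R$ be a square of fixed side length at least 2, and let $R^+$ be $R$ extended by one column on the right. In (a)–(c), let $z_1,z_2,z_3$ be the sites at distance $1,2,3$ to the right of $R$, in a row of $R$ other than the top or bottom row.*

*(a) $\mathbb P(\Phi(R\cup\{z_1\})\not\supseteq R^+)\le1/3+o(1)$.*

*(b) $\mathbb P(\Phi(R\cup\{z_2\})\not\supseteq R^+)\le5/9+o(1)$.*

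*(c) If $R'$ is self-supporting and contains $z_3$, then $\mathbb P(\Phi(R\cup R'\cup\{z_1\})\not\supseteq R^+)\le1/4+o(1)$.*

*(d) If $z\notin R$ continues a diagonal of $R$ by one site, then $\Phi(R\cup\{z\})$ contains the smallest square containing $R$ and $z$ with probability at least $1/3-o(1)$.*

*(e) If $z'=z+(1,1)$, then $\Phi(\{z,z'\})$ contains the $2\times2$ square containing $z$ and $z'$ with probability at least $1/6-o(1)$.*

*Proof.* In each case, we describe orders of selection that produce a self-supporting plus set $A$ such that $G^k(A)$ contains the desired rectangle for a bounded $k$. The order is decided by a bounded number of selections of specified sites. It is therefore decided within the first half of the epoch with probability $1-o(1)$, and Lemma 4.1 applies to the second half.

In (a), it suffices that a vertical neighbor of $z_1$ is selected before $z_1$, which has probability $2/3$. In (c), selecting $z_2$ first also suffices, which gives $3/4$.

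In (b), the site $z_1$ is selected before $z_2$ with probability $1/2$. It becomes plus, and stays plus as long as $z_2$ is not selected. With probability $2/3$, a vertical neighbor of $z_1$ is then selected before $z_2$. Otherwise we are in the situation of (a). The total is $\frac12(\frac23+\frac13\cdot\frac23)=\frac49$.

In (d), it suffices that both common neighbors of $z$ and the nearest corner of $R$ are selected before $z$, which has probability $1/3$. In (e), it suffices that both common neighbors of $z$ and $z'$ are selected before either of $z$ and $z'$, which has probability $1/6$. ∎

**Lemma 4.3.** *Let $\Sigma$ be a strip of at least 2 and at most $N-2$ consecutive columns, and let $H=V\setminus\Sigma$. Then $\Phi(H)=H$. Moreover, uniformly in $\Sigma$ and $a\in\Sigma$,*
$$
\mathbb P\big(\Phi(H\cup\{a\})=H\big)\ge
\begin{cases}
1/4-o(1),&\text{if $\Sigma$ has width }2,\\
1/3-o(1),&\text{if $\Sigma$ has width}\ge4\text{ and }\operatorname{dist}(a,H)=1,\\
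5/9-o(1),&\text{if $\Sigma$ has width}\ge4\text{ and }\operatorname{dist}(a,H)=2,\\
1-e^{-\theta},&\text{if }\operatorname{dist}(a,H)\ge3.
\end{cases}
$$

*Proof.* The set $H$ is self-supporting, and no site of $\Sigma$ has two neighbors in $H$. Hence no selection changes $H$.

If $a$ is adjacent to $H$, the sites whose selection changes $H\cup\{a\}$ are $a$, its two vertical neighbors and, for width 2 only, its horizontal neighbor in $\Sigma$. The configuration returns to $H$ if $a$ is selected first among these. This gives the first two bounds.

In the third case, $a$ is at distance at least 3 from the far side of the strip. Only $a$ and the site $z$ between $a$ and $H$ can change. The configuration returns to $H$ if $a$ is selected before $z$. It also returns if $z$ comes first, then $a$ is selected before the vertical neighbors of $z$, and then $z$ is selected before these neighbors. The total is $\frac12+\frac12\cdot\frac13\cdot\frac13=\frac59$. In these three cases, the order is decided within the epoch with probability $1-o(1)$.

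In the last case only $a$ can change, and it escapes selection with probability $(1-N^{-2})^\kappa\le e^{-\theta}$. ∎

### 4.2 The lower bound

We look for a strip that stays minus throughout a given schedule. A fixed wide strip is exposed to pulses at both of its walls, which would give the constant $2\log(27/5)$. We therefore let the walls retreat. The next lemma provides left walls $x_k$ and right walls $y_k$ that move little, such that every pulse is avoided either by all left walls or by all right walls.

**Lemma 4.4.** *Let $u_1,\dots,u_n$ be integers, and let $s$ be a positive integer with $s^2\ge n$. There are integers $x_k(t)$ and $y_k(t)$, for $k\in\mathbb Z$ and $1\le t\le n$, such that:*

*(i) $k\le x_k(t)\le k+2s$ and $k-2s\le y_k(t)\le k$;*

*(ii) $x_k(t)$ is nondecreasing in $t$, and $y_k(t)$ is nonincreasing in $t$;*

*(iii) for every $t$ and each $d\in\{1,2\}$,*
$$\#\{k:x_k(t)=u_t-d\}+\#\{k:y_k(t)=u_t+d\}\le1 .$$

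*Proof.* Remove strictly increasing subsequences of length $s+1$ from $u_1,\dots,u_n$ for as long as possible. Let $I$ be the set of removed indices and $D$ the set of remaining ones. Then $D$ carries no strictly increasing subsequence longer than $s$. At most $n/(s+1)\le s$ subsequences were removed, and a strictly decreasing subsequence meets each of them at most once. Hence $I$ carries no strictly decreasing subsequence longer than $s$.

Let $f_t(u)$ be the greatest length of a strictly increasing subsequence with indices in $D\cap[1,t]$ and with all terms at most $u$. This function takes values in $[0,s]$ and is nondecreasing in $t$ and in $u$. Define
$$g_t(u)=u-2f_t(u+2),\qquad x_k(t)=\min\{u\in\mathbb Z:g_t(u)\ge k\}.$$
Since $u-2s\le g_t(u)\le u$ and $g_t(u)$ is nonincreasing in $t$, properties (i) and (ii) hold for $x_k$. Since $g_t(u+1)\le g_t(u)+1$, we have $g_t(x_k(t))=k$. So for each $t$ the integers $x_k(t)$, $k\in\mathbb Z$, are distinct.

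Now let $t\in D$ and $v=u_t$. A subsequence counted by $f_t(v-1)$ can be extended by $u_t$. Therefore $f_t(v+1)\ge f_t(v)\ge f_t(v-1)+1$, which gives
$$g_t(v-2)\le g_t(v-3)\quad\text{and}\quad g_t(v-1)\le g_t(v-3).$$
By its minimality, $x_k(t)$ is neither $v-2$ nor $v-1$.

The same construction, applied to the numbers $-u_t$ and the index set $I$, gives integers $\tilde x_k(t)$. Put $y_k(t)=-\tilde x_{-k}(t)$. These satisfy (i) and (ii), are distinct for each $t$, and avoid $u_t+1$ and $u_t+2$ when $t\in I$. Thus each term in (iii) is at most 1, the first vanishes for $t\in D$, and the second vanishes for $t\in I$. ∎

A *window* is a set of consecutive columns that does not meet $X_0$.

**Lemma 4.5.** *Consider a schedule of length $T$ that applies $n$ pulses in a window $W$ of width $M$. In each of the following cases there is an event $E_W\subseteq\{\tau>T\}$, determined by the maps $\Phi_t$ of those $n$ epochs, that satisfies the stated bound.*

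*(a) If $M=2$, then $-\log\mathbb P(E_W)\le n(\log4+o(1))$.*

*(b) If $s$ is a positive integer with $s^2\ge n$ and $M\ge4s+4$, then*
$$-\log\mathbb P(E_W)\le\frac{n}{M-4s-3}\Big(\log\frac{27}5+8(s+1)e^{-\theta}+o(1)\Big).$$

*The error terms depend only on $N$ and $\kappa$.*

*Proof.* If $n=0$, the window stays minus and we take the sure event. Otherwise, number the epochs with a pulse in $W$ as $1,\dots,n$. Let $\Sigma(1)\supseteq\dots\supseteq\Sigma(n)$ be deterministic strips in $W$ of width at least 2, with complements $H(t)$. Define
$$E_W=\bigcap_{t=1}^n\big\{\Phi_t(H(t)\cup\{a_t\})=H(t)\big\}.$$
The sets $H(t)$ increase, are fixed by the dynamics, and contain $X_0$ and all pulses outside $W$. By monotonicity and induction, on $E_W$ the configuration at the end of every epoch is contained in one of them. Hence $E_W\subseteq\{\tau>T\}$. The $n$ events in the intersection are independent. We call minus the logarithm of the probability of the $t$th event the *cost* of pulse $t$. It is zero if $a_t\notin\Sigma(t)$.

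For (a), take $\Sigma(t)=W$ and apply Lemma 4.3.

For (b), number the columns of $W$ as $1,\dots,M$, let $u_t$ be the column of $a_t$, and apply Lemma 4.4. For $k=0,\dots,M-4s-4$, let $\Sigma_k(t)$ consist of the columns $u$ with
$$x_k(t)<u<y_{k+4s+5}(t).$$
By (i) and (ii), these strips have width at least 4, decrease in $t$, and lie in the columns $k+1,\dots,k+4s+4$.

Fix $t$. By (iii), there is at most one $k$ for which $a_t$ lies in $\Sigma_k(t)$ at distance 1 from its complement, and at most one for which this distance is 2. There are at most $4s+4$ values of $k$ with $a_t\in\Sigma_k(t)$. By Lemma 4.3, the cost of pulse $t$, summed over $k$, is at most
$$\log3+\log\tfrac95+o(1)+(4s+4)\cdot2e^{-\theta}.$$
Sum over $t$, and choose the cheapest of the $M-4s-3$ values of $k$. ∎

**Proposition 4.6.** *Let $\gamma=\log16$, or assume the slow regime and let $\gamma=\log(27/5)$. Fix $\varepsilon\in(0,1/2)$. For large $N$, every schedule satisfies*
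$$\mathbb P\big(\tau\le(1-\varepsilon)N\Lambda/\gamma\big)\le\exp\big(-Ne^{-\Lambda}e^{\varepsilon\Lambda/4}\big).$$

*Proof.* Put $m=(1-\varepsilon)\Lambda/\gamma$ and $T=\lfloor mN\rfloor$. For a width $M=O(\Lambda)$ to be specified, choose $(1-o(1))N/M$ disjoint windows. Call a window *light* if it receives at most $(1+\varepsilon/2)mM$ pulses in the first $T$ epochs. At most $N/((1+\varepsilon/2)M)$ windows are not light. So for large $N$, at least $\varepsilon N/(4M)$ windows are light.

We claim that $M$ can be chosen such that every light window satisfies
$$-\log\mathbb P(E_W)\le(1-\varepsilon/3)\Lambda.\tag{3}$$
Note that $(1+\varepsilon/2)m\gamma\le(1-\varepsilon/2)\Lambda$. If $\gamma=\log16$, then (3) follows from Lemma 4.5(a) with $M=2$.

In the slow regime, take $M=\lceil K^2m\rceil$ and $s=\lceil\sqrt{2mM}\rceil$ for a large constant $K$. Then $s/M\to\sqrt2/K$ and $se^{-\theta}=O(\Lambda e^{-\theta})\to0$. Lemma 4.5(b) gives
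$$-\log\mathbb P(E_W)\le(1+o(1))\frac{(1-\varepsilon/2)\Lambda}{1-4\sqrt2/K},$$
which implies (3) if $K$ is large enough.

The events $E_W$ of different windows depend on disjoint sets of epochs, and so are independent. Hence
$$\mathbb P(\tau\le T)\le\exp\Big(-\frac{\varepsilon N}{4M}e^{-(1-\varepsilon/3)\Lambda}\Big).$$
Since $M=O(\Lambda)$, the result follows. ∎

### 4.3 The upper bound

Fix an integer $w\ge5$. The *band* is the set $\{(u,v):|u-v|\le w\}$. For points $(x,y)$ and $(x',y')$ of the band, define the squares
$$Q(x,y)=[x-2w,x]\times[y-2w,y],\qquad Q'(x',y')=[x',x'+2w]\times[y',y'+2w].$$
A *move* of $Q(x,y)$ increases $x$ or $y$ by one, keeping $(x,y)$ in the band. A move of $Q'(x',y')$ decreases $x'$ or $y'$ by one, keeping $(x',y')$ in the band.

The *horizontal slots* and *vertical slots* of $Q(x,y)$ are, respectively, the pairs of sites
$$
\begin{aligned}
&\{(x+1,v),(x+2,v)\}, && x+2-w\le v\le y-1,\\
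&\{(u,y+1),(u,y+2)\}, && y+2-w\le u\le x-1 .
\end{aligned}
$$
The slots are disjoint and lie in the band. Their number is $(y-x+w-2)_++(x-y+w-2)_+\ge2w-4$, wherever the corner lies in the band. Each slot is a pair $\{z_1,z_2\}$ as in Lemma 4.2, up to a symmetry of the lattice. If there is a horizontal slot, then $(x+1,y)$ lies in the band, and similarly for vertical slots. Finally, every site $(u,v)$ in a slot satisfies
$$x+y-2w\le u+v\le x+y+1.\tag{4}$$

The slots of $Q'(x',y')$ are defined by point reflection. They are the pairs
$$
\begin{aligned}
&\{(x'-1,v),(x'-2,v)\}, && y'+1\le v\le x'-2+w,\\
&\{(u,y'-1),(u,y'-2)\}, && x'+1\le u\le y'-2+w .
\end{aligned}
$$
We call $Q(x,y)$ and $Q'(x',y')$ *separated* if $(x'-x)_++(y'-y)_+\ge3$.

A *round* on a finite set is a schedule that pulses each site of the set once, in an arbitrary fixed order. Put
$$\delta_1=2\,(5/27)^{2w-4},\qquad\delta_2=2\cdot16^{-(2w-4)} .$$

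**Lemma 4.7.** *For large $N$, the following hold conditionally on the history before a round.*

*(a) Suppose that $Q=Q(x,y)$ is plus and that the round covers its slots. With probability at least $1-\delta_1$, some square obtained by one move of $Q$ is plus after the round.*

*(b) Suppose that $Q=Q(x,y)$ and $Q'=Q'(x',y')$ are plus and separated, and that the round covers the slots of both. With probability at least $1-\delta_2$, some square obtained by one move of $Q$ or of $Q'$ is plus after the round.*

*Proof.* The given squares stay plus during the round. To each pulse in a slot we attach a success event from Lemma 4.2, which depends only on the map $\Phi_t$ of that epoch. These events are independent. By monotonicity, any one of them implies that a moved square becomes plus and remains so.

Both pulses of a slot fail with probability at most $5/27+o(1)$. This proves (a).

For (b), we must account for slots that intersect. If a horizontal slot of $Q$ and a vertical slot of $Q'$ shared a site $(u,v)$, then $x'+1\le u\le x+2$ and $y'-2\le v\le y-1$. This would give $x'-x\le1$ and $y'-y\le1$, contradicting separation. The same holds with the directions exchanged. So only parallel slots can meet, and each slot meets at most one other.

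Suppose that two horizontal slots meet; the vertical case is symmetric. They lie in a common row $v$ with $y'<v<y$, so separation implies $x'-x\ge3$. Since they meet, $x'-x\le4$.

- If $x'-x=3$, the two slots consist of the same two sites. Lemma 4.2(c) applies to each site, so both pulses fail with probability at most $1/16+o(1)$.
- If $x'-x=4$, the two slots cover three sites. By Lemma 4.2(a) and (b), all three pulses fail with probability at most $\frac13\cdot\frac59\cdot\frac13+o(1)$, and $\frac5{81}<\frac1{16}$.

A slot that meets no other fails with probability at most $5/27+o(1)<1/4$. There are at least $4w-8$ slots, so all pulses fail with probability at most $4^{-(4w-8)}+o(1)\le\delta_2$. ∎

**Proposition 4.8.** *Let $\gamma=\log(27/5)$, or assume the fast regime and let $\gamma=\log16$. Let $L$ be an integer with $e^\Lambda\le L\le5e^\Lambda$. There is a schedule of length at most*
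$$\Big(\frac{w+1}{w-3}+o(1)\Big)\frac{L\Lambda}\gamma\tag{5}$$
*after which $[0,L]^2$ is plus with probability $1-o(1)$, uniformly over initial configurations containing $Q(0,0)$.*

*Proof.* It suffices to find a schedule of length at most (5) that, with probability $1-o(1)$, produces a self-supporting plus set $A$ with
$$\{(z,z):0\le z\le L\}\subseteq G^{C}(A),\tag{6}$$
where $C$ depends only on $w$. Indeed, we then append $L$ epochs without pulses. By (G1) and Lemma 4.1, the square $[0,L]^2$ fails to be plus afterwards with probability at most $(L+1)^2\exp(2(L+C)-L\theta/2)=o(1)$.

*Case 1: $\gamma=\log(27/5)$.* Put
$$\ell=\Big\lceil\frac{\Lambda}{2(2w-6)\gamma}\Big\rceil,\qquad J=2L+\ell+w .$$
The schedule has stages $j=0,\dots,J-1$. Stage $j$ consists of two rounds on the band sites $(u,v)$ with
$$j-\ell-2w\le u+v\le j+1 .$$
Each value of $u+v$ is taken by at most $w+1$ band sites. So the length is at most $2J(\ell+2w+2)(w+1)$, which is of the form (5).

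For the analysis, we follow a plus square $Q(x,y)$, starting from $Q(0,0)$. If $j-\ell\le x+y\le j$ at the start of a round of stage $j$, then by (4) the round covers all slots. By Lemma 4.7(a), we can then move the square with conditional probability at least $1-\delta_1$. By ignoring some moves at random, we make this probability exactly $1-\delta_1$. If $x+y=j+1$, we leave the square in place.

Let $Y_j=j-(x+y)$ be the lag at the start of stage $j$. Then $Y_0=0$, and as long as $Y_j\le\ell$,
$$Y_{j+1}=\max\{Y_j+1-\xi_j,0\},$$
where the $\xi_j$ are independent with distribution $\mathrm{Bin}(2,1-\delta_1)$. This recursion defines a birth–death chain that goes up with probability $\delta_1^2$ and, away from 0, down with probability $(1-\delta_1)^2$. Its stationary distribution is geometric with ratio
$$\rho=\Big(\frac{\delta_1}{1-\delta_1}\Big)^2\le e^{-2(2w-5)\gamma}.$$
The recursion is monotone, so the chain started from 0 is dominated by the stationary chain. The probability that the lag exceeds $\ell$ by time $J$ is therefore at most
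$$J\rho^{\ell+1}\le O(e^{\Lambda})\exp\Big(-\frac{2w-5}{2w-6}\Lambda\Big)=o(1).$$

If the lag never exceeds $\ell$, the final corner satisfies $x+y\ge2L+w$, and hence $\min(x,y)\ge L$. Each square $Q(x,y)$ contains the diagonal site with coordinates $\min(x,y)$, and a move changes this number by at most one. So the union of the visited squares satisfies (6) with $C=0$.

*Case 2: the fast regime, $\gamma=\log16$.* Put $p=2w+1$ and $J=\lceil L/p\rceil$. The squares $C_j=Q(jp,jp)$, $0\le j\le J$, are called *cells*. The schedule has two phases.

In the first phase, we create droplets. An *attempt* on a cell pulses its $p$ diagonal sites in increasing order. It succeeds if the first site is not selected during its epoch, the second pulse succeeds as in Lemma 4.2(e), and the others succeed as in Lemma 4.2(d). This event depends only on the selections in these $p$ epochs, and it makes the cell plus.

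In the fast regime, $\theta\le\log\log N$ for large $N$, so $(1-N^{-2})^\kappa\sim e^{-\theta}$. An attempt thus succeeds with probability at least $ce^{-\theta}$, where $c=c(w)>0$. We make $r=\lceil(\Lambda e^\theta)^{1/2}\rceil$ attempts on each of $C_1,\dots,C_J$. Since $r=o(\Lambda)$, this takes $o(L\Lambda)$ epochs.

Call a cell *seeded* if it is $C_0$ or if an attempt on it succeeds. Cells are seeded independently. Each fails to be seeded with probability at most $\eta=\exp(-cre^{-\theta})$, which tends to zero. In particular, $C_J$ is seeded with probability $1-o(1)$.

The second phase consists of
$$q=\Big\lceil\frac{\Lambda}{(2w-6)\gamma}\Big\rceil$$
rounds on the band sites $(u,v)$ with $-3w\le u\le Jp+3w$. It takes $q(2w+1)(L+O(1))$ epochs, so the total length is at most (5).

Let $C_i$ and $C_{i+k}$ be consecutive seeded cells. We follow two plus squares, starting from $Q(x,y)=C_i$ and $Q'(x',y')=C_{i+k}$. While they are separated, we make one move in every round that provides one. When they cease to be separated, we stop and say that the gap is *closed*.

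The numbers $x'-x$ and $y'-y$ differ by at most $2w$. While the squares are separated, the larger of the two is at least 2, so that
$$x'-x\ge2-2w\quad\text{and}\quad y'-y\ge2-2w.\tag{7}$$
Together with $x\ge0$ and $x'\le Jp$, this shows that every round covers all slots of both squares. Hence Lemma 4.7(b) applies.

The sum $(x'-x)+(y'-y)$ is initially at most $2pk$, and each move lowers it by one. By (7), the gap is closed after at most $2pk+2w$ moves. If it is not closed after $q$ rounds, at least $q-2pk-2w$ rounds have failed to provide a move. This has conditional probability at most $2^q\delta_2^{\,q-2pk-2w}$.

The cells $C_i$ and $C_{i+k}$ are consecutive seeded cells with probability at most $\eta^{k-1}$. So the probability that some gap is not closed is at most
$$J\,(2\delta_2)^q\,\delta_2^{-2w}\sum_{k\ge1}\eta^{k-1}\delta_2^{-2pk}.$$
The series is bounded, since $\delta_2$ is fixed and $\eta\to0$. Moreover, $J=O(e^\Lambda)$ and $2\delta_2\le e^{-(2w-5)\gamma}$. By the choice of $q$, the whole expression tends to zero.

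Suppose finally that $C_J$ is seeded and all gaps are closed. Let $A$ be the union of all visited squares, and consider the final squares of one gap. Either no move was made, in which case $x'-x=y'-y=1$, or (7) held before the last move. In both cases $x'-x$ and $y'-y$ are at least $1-2w$. The distance between the two squares is therefore $(x'-x)_++(y'-y)_+\le2$. By (G2), for a constant $C=C(w)$, the set $G^C(A)$ contains the smallest rectangle containing both.

As in Case 1, the visited squares contain $(z,z)$ for $ip\le z\le\min(x,y)$ and for $\max(x',y')\le z\le(i+k)p$. The diagonal sites in between lie in the rectangle just mentioned, since both corners are in the band. This proves (6). ∎

### 4.4 Proofs of the main results

*Proof of Theorem 3.1.* We first prove (1). By conditioning on its randomization, we may assume that the policy is deterministic. Each string of answers in $\{0,1\}^B$ then determines a schedule. For any realization of the maps $\Phi_t$, the controlled process coincides with the process under one of these $2^B$ schedules. Since $Ne^{-\Lambda}=B+1$, Proposition 4.6 bounds the probability in (1) by
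$$2^B\exp\big(-(B+1)e^{\varepsilon\Lambda/4}\big)\to0 .$$

For (2), fix $w$ with $(w+1)/(w-3)<1+\varepsilon$. Put $b=\max\{1,\lfloor B/2\rfloor\}$ and $L=\lceil N/b\rceil$. Then $e^\Lambda\le L\le5e^\Lambda$ and $N\le bL\le(1+o(1))N$. The policy has three parts.

First, choose coordinates such that $X_0$ contains the lower left $2\times2$ square of $Q(0,0)$. Pulse the other diagonal sites of $Q(0,0)$ in increasing order, $\lceil\Lambda\rceil$ times each. By Lemma 4.2(d), this makes $Q(0,0)$ plus with probability $1-o(1)$.

Second, for $i=0,\dots,b-1$, run the schedule of Proposition 4.8 translated by $(iL,iL)$. A successful run makes $[iL,(i+1)L]^2$ plus, and this square contains the starting square for the next run. If $B\le1$, there is a single run and no question is asked. Otherwise, ask after each run whether it was successful, and repeat it if it was not. The policy gives up if it runs out of questions.

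Each run fails with conditional probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ the number of runs needed is $(1+o(1))b$. For $B\ge2$, this is at most $2b\le B$, so the questions suffice.

Third, wait for $N$ epochs. The diagonal of the torus now lies in a self-supporting plus set. By (G1) and Lemma 4.1, the all-plus configuration is reached with probability $1-o(1)$.

The total number of epochs is at most $(\frac{w+1}{w-3}+o(1))N\Lambda/\gamma$, which proves (2). The last statement of the theorem follows because Proposition 4.6 with $\gamma=\log16$ and Proposition 4.8 with $\gamma=\log(27/5)$ need no condition on $e^\theta/\Lambda$. ∎

*Proof of Theorem 3.2.* Put $\nu=N(1-\lambda)=Ne^{-\Lambda}\ge1$. Let $T=(1-\varepsilon)N\Lambda/\gamma$. By Proposition 4.6, every blind policy satisfies
$$\mathbb E^\pi[\lambda^\tau]\le\mathbb P^\pi(\tau\le T)+\lambda^T\le\exp\big(-\nu e^{\varepsilon\Lambda/4}\big)+\exp\big(-(1-\varepsilon)\nu\Lambda/\gamma\big).$$
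The second term dominates for large $N$. As $\varepsilon$ is arbitrary, this gives the upper bound on the value.

For the lower bound, take $b=\lfloor\nu\rfloor$ and $L=\lceil N/b\rceil$, so that $e^\Lambda\le L\le3e^\Lambda$ and $bL\sim N$. Use the policy of the previous proof, with one run for each $i$ and no questions. This is a schedule of length $T'\le(\frac{w+1}{w-3}+o(1))N\Lambda/\gamma$. For large $N$, the first part, each of the $b$ runs and the last part succeed with conditional probability at least $1/2$. Hence
$$\mathbb E[\lambda^\tau]\ge2^{-b-2}\lambda^{T'}\ge\exp\Big(-\Big(\frac{w+1}{w-3}+o(1)\Big)\frac{\nu\Lambda}{\gamma}\Big),$$
because $b+2=o(\nu\Lambda)$ and $-\log\lambda\sim1-\lambda$. Since $w$ is arbitrary, the proof is complete. ∎

*Proof of Corollary 3.3.* For a fixed schedule and fixed maps $\Phi_t$, monotonicity shows that the process with flips is contained in the process with pulses. So Proposition 4.6 holds for flips, and so do the two bounds derived from it.

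Now let $\kappa=\infty$, and let the configuration be a rectangle $R$ with sides at least 4 that is fixed by the dynamics. At a minus site, a flip and a pulse are the same action, and they lead to such a rectangle containing $R$ [2, Lemma 5.6].

At a plus site $a$, a pulse has no effect. For a flip, let $A$ be obtained from $R$ by removing $a$ and, if there is one, the corner adjacent to $a$. Since the sides are at least 4, the set $A$ is self-supporting and $G^2(A)=R$. By Lemma 4.1 and monotonicity, $\Phi(R\setminus\{a\})=R$ almost surely. The two processes therefore coincide under every policy. ∎

## 5 Discussion

We have determined how feedback trades against time in the zero-temperature Ising STMDP, for actions that set a spin to plus, $\kappa/N^2\to\infty$ and $B=o(N)$. The results also show when the reduction to local minima in [2] describes blind control correctly. It gives the right leading constant if $\kappa/N^2-\log\log N\to+\infty$. It overestimates the number of epochs by the factor $\log16/\log(27/5)\approx1.64$ if $\kappa/N^2\to\infty$ but $\kappa/N^2-\log\log N\to-\infty$.

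Several questions remain open. When $e^\theta/\Lambda$ converges to a positive number, we have only shown that the constant lies between the two values found here. We have not treated bounded $\kappa/N^2$, where consecutive pulses interact with probability bounded away from zero. For flips and finite $\kappa$, we have proved the lower bounds on the hitting time but not the matching upper bounds, because our constructions use the fact that a pulse never does harm. Finally, at positive temperature droplets also appear spontaneously, and it would be interesting to know at which temperatures this produces a transition of the same kind.
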